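\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tabularx,booktabs,cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\share}{\mathsf{share}}

\title{A Short Proof of the Local Leakage Resilience of Shamir's Secret Sharing Scheme Above Rate One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secret sharing hides a secret from parties who hold too few shares, but it promises nothing against an adversary who learns a few bits of every share. Zhang, Wang, and Kong proved that the $(n,t)$-Shamir scheme over a prime field withstands arbitrary 1-bit local leakage when $n$ is large and $t\ge0.489n$. They later reached every positive constant rate by means of a higher-order inverse theorem. In this paper, we give a short proof of the first result, in a stronger form. Fix $c>1/3$ and an integer $\lambda\ge1$. For all sufficiently large $n$, all primes $p>n$, and all distinct nonzero evaluation points, the scheme with $t\ge cn$ is $\exp(-\Omega(n))$-resilient against $\lambda$-bit local leakage. The proof hands a third of the shares to the adversary and computes one variance by ordinary Fourier analysis. Like the earlier proofs, it uses a known list recovery bound for Reed--Solomon codes, which we reprove in an appendix.
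\end{abstract}

\section{Introduction}
In a threshold secret sharing scheme~\cite{Shamir,Blakley}, a dealer splits a secret into $n$ shares so that any $t$ of them determine it and any $t-1$ of them are independent of it. A side-channel attacker is not covered by this guarantee, since it may observe a little about all $n$ shares. Benhamouda, Degwekar, Ishai, and Rabin~\cite{BDIR} modeled such an attacker by \emph{local leakage}: an arbitrary function with short output is applied to each share separately. Goyal and Kumar~\cite{GK} considered a similar model. A scheme is resilient if the distribution of the outputs hardly depends on the secret.

Benhamouda et al.\ proved that Shamir's scheme over a prime field is resilient against 1-bit leakage when the rate $t/n$ is at least $0.907$, and conjectured that any positive constant rate suffices. Later works~\cite{MPSW,MNPW,KK,Kasser} lowered the rate to $0.668$, the last two for fields of size $2^{o(n)}$. Sun and Wootters~\cite{SW} and Nguyen~\cite{Nguyen} then passed slightly below $1/2$, using the new list recovery bounds for Reed--Solomon codes~\cite{BCPZZ,Jeronimo} together with Gowers norms.

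Zhang, Wang, and Kong~\cite{ZWK1} obtained the explicit rate $0.489$. Their proof distinguishes low from high supports and small from large biases. The four resulting estimates involve weighted list recovery, a tensor operator norm, and a $U^3$ bound derived from Pollard's theorem, and they are balanced numerically. The same authors subsequently proved the conjecture for Shamir's scheme, with the sharp exponent~\cite{ZWK2}. That proof approximates the leakage functions by polynomial phases, counts the relevant phase tuples, and establishes an inverse theorem for products of bounded functions.

Table~\ref{tab:compare} compares these proofs with the one given here.

\begin{table}[ht]
\centering
\caption{Guarantees below rate one half, for large $n$, any prime $p>n$, and arbitrary evaluation points.}
\label{tab:compare}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}lllX@{}}
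\toprule
Result & Threshold rate & Bits per share & Main tools besides list recovery\\
\midrule
Sun--Wootters~\cite{SW} & $1/2-\delta$, some $\delta>0$ & 1 & Fourier proxies, Gowers norms\\
Nguyen~\cite{Nguyen} & $1/2-10^{-14}$ & 1 & Efron--Stein decomposition, Gowers norms\\
Zhang et al.~\cite{ZWK1} & $0.489$ & 1 & Support and bias cases, $U^3$ norm, Pollard's theorem\\
Zhang et al.~\cite{ZWK2} & Any fixed $c>0$ & 1 & Polynomial phases, an inverse theorem\\
\textbf{This work} & Any fixed $c>1/3$ & Any fixed number & A variance computation\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Our Contribution and Main Techniques}

\noindent\textbf{Main result.} Fix $c>1/3$ and $\lambda\ge1$. For all sufficiently large $n$, every prime $p>n$, and any distinct nonzero evaluation points, Shamir's scheme with $t\ge cn$ is $\exp(-\Omega(n))$-resilient against $\lambda$-bit local leakage (Theorem~\ref{thm:main}). The case $c=0.489$, $\lambda=1$ is the main theorem of~\cite{ZWK1}.\vspace{0.5em}

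The contribution is the simplicity of the proof. It needs no Gowers norms, no polynomial phases, no cases for supports or biases, and no numerical estimates. It does not reach rates $c\le1/3$, and it does not give the sharp exponent of~\cite{ZWK2}. The argument has three steps.\vspace{0.5em}

\noindent\textit{Product averages.} Let $F_1,\dots,F_m$ take values in $[0,1]$. The average of $\prod_iF_i(x_i)$ over a generalized Reed--Solomon code is close to $\prod_i\E F_i$ whenever the rate of the code exceeds $1/2$. This is essentially known~\cite{SW}. We observe that one proof covers both this case and every positive rate, provided that in the latter case the Fourier coefficients of each $F_i$ have $\ell_1$ norm at most one.\vspace{0.5em}

\noindent\textit{Revealing a third of the shares.} We give $\lfloor n/3\rfloor$ shares to the adversary in full and consider the conditional probability $G$ of a fixed leakage output on the other shares. Two codes live on those other coordinates. The punctured code $V$ has rate above $1/2$, and the shortened code $W$ has positive rate. If $F_i$ indicates the prescribed output at share $i$, then, up to a translation,
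\[
\E G^2=\E_{\mathbf y\leftarrow W}\,\E_{\mathbf x\leftarrow V}\prod_iF_i(x_i)F_i(x_i+y_i).
\]
The inner average is over a code of high rate, so it is close to the product of the autocorrelations of the $F_i$ at the points $y_i$. An autocorrelation has Fourier coefficients $|\widehat{F_i}(a)|^2$, whose sum is at most one. Hence the outer average can be evaluated too, although $W$ may have low rate.\vspace{0.5em}

\noindent\textit{Summing over outputs.} It follows that $G$ is concentrated around the probability of the same output for independent uniform shares. The error has a relative part $e^{-\Omega(n)}$ and an absolute part $\delta^n$, where $\delta>0$ is a constant of our choice. Both parts can be summed over all outputs, whatever the biases of the leakage functions are.

\subsection{Related Works}
\paragraph{Fourier analysis of leakage} The expansion over the dual code, and the use of primality to bound nonzero Fourier coefficients, come from~\cite{BDIR}. Separating large from small coefficients and counting the large terms by list recovery is due to Maji et al.~\cite{MPSW} and Sun and Wootters~\cite{SW}. Proposition~\ref{prop:product}(a) is a variant of \cite[Theorem~1.11(1)]{SW}, and a Boolean version for high rates appears in~\cite{ZWK1}. Inequality~\eqref{eq:amgm} is an instance of Finner's inequality~\cite{Finner}; see also the MDS Brascamp--Lieb inequality in~\cite{HY}.

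\paragraph{Second moments and differencing} Klein and Komargodski~\cite{KK} bounded the leakage distance by an $\ell_2$ quantity. Differencing along codewords that vanish on a set of coordinates is the basic step of the generalized von Neumann inequality~\cite{GT}, and it is used for leakage in~\cite{Nguyen,ZWK1,ZWK2}. We take this step once, on the indicator of an output, and then evaluate the result asymptotically. According to~\cite{ZWK1}, the range $t/n>1/3$ also arises in the quadratic analysis of Hwang et al.~\cite{HMSY}, which treats almost all evaluation points over large fields.

\paragraph{List recovery of Reed--Solomon codes} Brakensiek et al.~\cite{BCPZZ} showed that Reed--Solomon codes over prime fields are list decodable up to capacity. Jeronimo~\cite{Jeronimo} proved the field-independent list recovery bound stated below as Theorem~\ref{thm:list}. It is the same external input as in~\cite{ZWK1,ZWK2}, and it is our only nontrivial one. A reader who accepts it can skip the appendix.

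\section{Preliminaries}

\textit{Notations.} The letter $p$ denotes a prime, and $[n]=\{1,\dots,n\}$. Vectors are bold, and $\mathbf x_I$ is the restriction of $\mathbf x$ to the coordinates in $I$. We write $\mathbf x\leftarrow S$ for a uniform element of $S$, and $\E F$ for the mean of a function $F$ on $\F_p$.

\subsection{Shamir's Scheme and Generalized Reed--Solomon Codes}
\begin{definition}[GRS codes]
Given distinct $\alpha_1,\dots,\alpha_n\in\F_p$, nonzero $u_1,\dots,u_n\in\F_p$, and $1\le k\le n$, the set $\{(u_iP(\alpha_i))_{i=1}^n:\deg P<k\}$ is called a generalized Reed--Solomon (GRS) code of length $n$ and dimension $k$.
\end{definition}

We use three standard facts about such a code $C$ (see~\cite{HP}).
\begin{itemize}
\item[1.] Projection onto any $k$ coordinates is a bijection from $C$ to $\F_p^k$.
\item[2.] If $k<n$, then $C^\perp$ is a GRS code of dimension $n-k$, and each of its nonzero words has more than $k$ nonzero coordinates.
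\item[3.] If $[n]=I\sqcup J$ and $|J|<k$, then the punctured and shortened codes
\begin{equation}\label{eq:VW}
V=\{\mathbf x_I:\mathbf x\in C\},\qquad W=\{\mathbf y_I:\mathbf y\in C,\ \mathbf y_J=\mathbf 0\}
\end{equation}
are GRS codes of dimensions $\min\{k,|I|\}$ and $k-|J|$, respectively. For $W$, this follows by factoring $\prod_{j\in J}(X-\alpha_j)$ out of $P$.
\end{itemize}

\begin{definition}[Shamir's scheme]
Fix distinct nonzero $\alpha_1,\dots,\alpha_n\in\F_p$ and $2\le t\le n$. The $(n,t)$-Shamir scheme shares $s\in\F_p$ as $\share(s)=(s+\alpha_iP(\alpha_i))_{i=1}^n$, where $P$ is a uniform polynomial of degree less than $t-1$. Thus $\share(s)$ is uniform on a coset $s\mathbf 1+C$ of a GRS code $C$ of dimension $t-1$.
\end{definition}

\subsection{Leakage Resilient Secret Sharing}
For random variables on a finite set, let $\SD(Y,Z)=\frac12\sum_y|\Pr[Y=y]-\Pr[Z=y]|$. This distance does not increase when the same function is applied to $Y$ and $Z$.

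\begin{definition}[Local leakage resilience]
A $\lambda$-bit local leakage is a tuple $\mathbf f=(f_1,\dots,f_n)$ of functions $f_i:\F_p\to\{-1,1\}^\lambda$, acting by $\mathbf f(\mathbf x)=(f_i(x_i))_{i=1}^n$. The scheme is $\varepsilon$-resilient against $\lambda$-bit local leakage if
\[
\SD\bigl(\mathbf f(\share(s_1)),\mathbf f(\share(s_2))\bigr)\le\varepsilon
\]
for every such $\mathbf f$ and all $s_1,s_2\in\F_p$.
\end{definition}

\subsection{Fourier Analysis}
Put $\chi(x)=\exp(2\pi\mathrm ix/p)$ and $\widehat F(a)=\E_{x\leftarrow\F_p}F(x)\chi(-ax)$. If $F$ takes values in $[0,1]$, then the triangle inequality and Parseval's identity give
\begin{equation}\label{eq:parseval}
|\widehat F(a)|\le\widehat F(0)=\E F\le1,\qquad \sum_{a\in\F_p}|\widehat F(a)|^2=\E F^2\le1.
\end{equation}
The first inequality can be improved for $a\neq0$, as in~\cite{BDIR}.

\begin{lemma}\label{lem:gap}
Let $0<\tau<1$ and $p\ge4/\tau$, and put $\gamma=\frac12(1+\cos(\pi\tau/4))<1$. If $F:\F_p\to[0,1]$ has $\E F\ge\tau$, then $|\widehat F(a)|\le\gamma\,\E F$ for every $a\ne0$.
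\end{lemma}
\begin{proof}
For a suitable $\varphi$, we have $|\widehat F(a)|=\E_xF(x)\cos(2\pi ax/p+\varphi)$. Since $p$ is prime, these $p$ angles are distinct and equally spaced on the circle. At most $\tau p/4+1\le\tau p/2$ of them are within $\pi\tau/4$ of zero. The corresponding points $x$ carry at most half of the mass of $F$, and at all other points the cosine is at most $\cos(\pi\tau/4)$.
\end{proof}

\subsection{List Recovery of GRS Codes}
We quote the following bound in the form used in~\cite{ZWK1}. Appendix~\ref{app:list} contains a proof.

\begin{theorem}[{\cite[Theorem 1.1]{Jeronimo}}]\label{thm:list}
Fix $\xi\in(0,1)$ and an integer $\ell\ge1$. Let $m$ be sufficiently large, let $p\ge m$ be prime, and let $D\subseteq\F_p^m$ be a GRS code. For any sets $L_1,\dots,L_m\subseteq\F_p$ of size at most $\ell$, the number of $\mathbf z\in D$ with $z_i\in L_i$ for at least $\dim D+\xi m$ indices $i$ is at most $m^{O_{\xi,\ell}(1)}$.
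\end{theorem}

\section{Bounds for Product Averages}

The next proposition is the only estimate on codes that we need. Its absolute error term allows the functions to have arbitrarily small means.

\begin{proposition}\label{prop:product}
For all $\eta,\delta\in(0,1)$ there is $\epsilon>0$ such that the following holds for all sufficiently large $m$ and all primes $p\ge m$. Let $V\subseteq\F_p^m$ be a GRS code of dimension $k$, and let $F_1,\dots,F_m:\F_p\to[0,1]$. Suppose that either
\begin{itemize}
\item[(a)] $k\ge(1+\eta)m/2$, or
\item[(b)] $k\ge\eta m$ and $\sum_a|\widehat{F_i}(a)|\le1$ for every $i$.
\end{itemize}
Then, for every $\mathbf v\in\F_p^m$,
\begin{equation}\label{eq:product}
\left|\E_{\mathbf x\leftarrow\mathbf v+V}\prod_{i=1}^mF_i(x_i)-\prod_{i=1}^m\E F_i\right|\le e^{-\epsilon m}\prod_{i=1}^m\E F_i+\delta^m.
\end{equation}
\end{proposition}

\begin{proof}
If $k=m$, the left-hand side is zero. Otherwise, let $D=V^\perp$ and $h=\dim D=m-k$. Put $r=2$ in case (a) and $r=1$ in case (b). In both cases,
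\[
k\ge\eta m,\qquad rh\le(1-\eta)m,\qquad \sum_a|\widehat{F_i}(a)|^r\le1.
\]
Fourier inversion and the orthogonality of characters give
\[
\E_{\mathbf x\leftarrow\mathbf v+V}\prod_iF_i(x_i)=\sum_{\mathbf z\in D}\chi(\langle\mathbf v,\mathbf z\rangle)\prod_i\widehat{F_i}(z_i).
\]
The term $\mathbf z=\mathbf 0$ is $\prod_i\E F_i$. It therefore suffices to bound the sum of $w(\mathbf z)=\prod_i|\widehat{F_i}(z_i)|$ over the nonzero $\mathbf z\in D$. Call $\mathbf z$ \emph{small} if $w(\mathbf z)\le\delta^{m/\eta}$, and \emph{large} otherwise.

\emph{Small terms.} Let $I_1,\dots,I_m$ be the $m$ cyclic shifts of $\{1,\dots,h\}$ in $[m]$. Each index lies in exactly $h$ of them. Since $w(\mathbf z)\le1$, the AM--GM inequality gives
\[
w(\mathbf z)^{1-\eta}\le w(\mathbf z)^{rh/m}\le\frac1m\sum_{j=1}^m\prod_{i\in I_j}|\widehat{F_i}(z_i)|^r.
\]
Projection onto $I_j$ is a bijection from $D$ to $\F_p^h$. Summing over $D$, we obtain
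\begin{equation}\label{eq:amgm}
\sum_{\mathbf z\in D}w(\mathbf z)^{1-\eta}\le\frac1m\sum_{j=1}^m\prod_{i\in I_j}\sum_a|\widehat{F_i}(a)|^r\le1.
\end{equation}
A small word satisfies $w(\mathbf z)\le\delta^mw(\mathbf z)^{1-\eta}$, so the small words contribute at most $\delta^m$ in total.

\emph{Large terms.} Put $\tau=\delta^{2/\eta^2}$ and $L_i=\{a:|\widehat{F_i}(a)|\ge\tau\}$. By~\eqref{eq:parseval}, $|L_i|\le\tau^{-2}$. Since $\tau^{\eta m/2}=\delta^{m/\eta}$, a large word has $z_i\notin L_i$ for fewer than $\eta m/2$ indices. This has two consequences.

First, $z_i\in L_i$ for at least $m-\eta m/2\ge h+\eta m/2$ indices. By Theorem~\ref{thm:list} with $\xi=\eta/2$, there are only $m^{O(1)}$ large words.

Second, a nonzero word of $D$ has more than $\eta m$ nonzero coordinates. If it is large, then $0\ne z_i\in L_i$ for at least $\eta m/2$ indices. At each of these, $\E F_i\ge|\widehat{F_i}(z_i)|\ge\tau$, so Lemma~\ref{lem:gap} gives $|\widehat{F_i}(z_i)|\le\gamma\,\E F_i$ once $m\ge4/\tau$. At the other indices we use $|\widehat{F_i}(z_i)|\le\E F_i$.

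The nonzero large words thus contribute at most $m^{O(1)}\gamma^{\eta m/2}\prod_i\E F_i$. Both $\gamma$ and the implied constant depend only on $\eta$ and $\delta$. Hence~\eqref{eq:product} holds for large $m$ with $\epsilon=\frac\eta4\ln(1/\gamma)$.
\end{proof}

\section{Bounds for Conditional Leakage Probabilities}

From now on, we split the parties into two sets
\[
I=[m],\qquad J=[n]\setminus I,\qquad\text{where } m=\lceil2n/3\rceil.
\]
We show that the shares in $J$ have little effect on the probability of a leakage output on $I$.

\begin{proposition}\label{prop:variance}
For all $c\in(1/3,1]$ and $\delta\in(0,1)$ there is $\epsilon>0$ such that the following holds for all sufficiently large $n$ and all primes $p>n$. Let $\mathbf X=\share(s)$ in an $(n,t)$-Shamir scheme with $t\ge cn$. Given $F_1,\dots,F_m:\F_p\to[0,1]$, put
\[
G=\E\Bigl[\,\prod_{i\in I}F_i(X_i)\Bigm|\mathbf X_J\Bigr],\qquad \nu=\prod_{i\in I}\E F_i.
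\]
Then $\E(G-\nu)^2\le5e^{-\epsilon m}\nu^2+5\delta^m$.
\end{proposition}

\begin{proof}
Put $\eta=c-1/3$, take $\epsilon$ from Proposition~\ref{prop:product}, and write $\theta=e^{-\epsilon m}$. Recall that $\mathbf X$ is uniform on $s\mathbf 1+C$, and let $V,W$ be as in~\eqref{eq:VW}. Since $t-1\ge n/3+\eta n-1$, for large $n$ we have
\[
\dim V=\min\{t-1,m\}\ge(1+\eta)m/2,\qquad \dim W=t-1-|J|\ge\eta m.
\]
The vector $\mathbf X_I$ is uniform on a coset of $V$, so Proposition~\ref{prop:product}(a) yields
\begin{equation}\label{eq:first}
\E G=\E\prod_{i\in I}F_i(X_i)\ge(1-\theta)\nu-\delta^m.
\end{equation}

The words of $s\mathbf 1+C$ that agree with $\mathbf X$ on $J$ are the words $\mathbf X+\mathbf y$ with $\mathbf y\in C$ and $\mathbf y_J=\mathbf 0$. Hence $G=\E_{\mathbf y\leftarrow W}\prod_{i\in I}F_i(X_i+y_i)$. As $G$ is a conditional expectation,
\[
\E G^2=\E\Bigl[G\prod_{i\in I}F_i(X_i)\Bigr]=\E_{\mathbf y\leftarrow W}\,\E_{\mathbf X}\prod_{i\in I}F_i(X_i)F_i(X_i+y_i).
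\]
Define the autocorrelations $K_i(y)=\E_{x\leftarrow\F_p}F_i(x)F_i(x+y)$. For each fixed $\mathbf y$, apply Proposition~\ref{prop:product}(a) to the functions $x\mapsto F_i(x)F_i(x+y_i)$, whose means are $K_i(y_i)$. This gives
\[
\E G^2\le(1+\theta)\,\E_{\mathbf y\leftarrow W}\prod_{i\in I}K_i(y_i)+\delta^m.
\]
Each $K_i$ takes values in $[0,1]$ and satisfies $\widehat{K_i}(a)=|\widehat{F_i}(a)|^2$. In particular, $\E K_i=(\E F_i)^2$, and $\sum_a|\widehat{K_i}(a)|\le1$ by~\eqref{eq:parseval}. Proposition~\ref{prop:product}(b) therefore applies to the code $W$ and the functions $K_i$, and we obtain
\begin{equation}\label{eq:second}
\E G^2\le(1+\theta)\bigl((1+\theta)\nu^2+\delta^m\bigr)+\delta^m\le(1+3\theta)\nu^2+3\delta^m.
\end{equation}
Substituting~\eqref{eq:first} and~\eqref{eq:second} into $\E(G-\nu)^2=\E G^2-2\nu\,\E G+\nu^2$, and using $\nu\le1$, proves the claim.
\end{proof}

\section{Proof of the Main Theorem}

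It remains to sum the bound of Proposition~\ref{prop:variance} over the leakage outputs.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $c\in(1/3,1]$ and an integer $\lambda\ge1$. There are $\beta>0$ and $n_0$, depending only on $c$ and $\lambda$, with the following property. For every $n\ge n_0$, every prime $p>n$, every $t$ with $cn\le t\le n$, and any distinct nonzero evaluation points, the $(n,t)$-Shamir scheme over $\F_p$ is $e^{-\beta n}$-resilient against $\lambda$-bit local leakage. In particular, it is $\exp(-\Omega(n))$-resilient against 1-bit local leakage whenever $t\ge0.489n$.
\end{theorem}

\begin{proof}
Take $\delta=4^{-\lambda-1}$, and let $\epsilon$ be given by Proposition~\ref{prop:variance}. Fix a leakage $\mathbf f$ and a secret $s$. Let $\mathbf X=\share(s)$ and $\mathbf U\leftarrow\F_p^n$, and write $\mathbf f_I(\mathbf x)=(f_i(x_i))_{i\in I}$. For each of the $2^{\lambda m}$ possible values $\mathbf b$ of $\mathbf f_I$, put
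\[
G_{\mathbf b}=\Pr[\mathbf f_I(\mathbf X)=\mathbf b\mid\mathbf X_J],\qquad \nu_{\mathbf b}=\Pr[\mathbf f_I(\mathbf U)=\mathbf b].
\]
Apply Proposition~\ref{prop:variance} with $F_i$ the indicator of $f_i^{-1}(b_i)$. By Cauchy--Schwarz,
\[
\E|G_{\mathbf b}-\nu_{\mathbf b}|\le\sqrt5\,\bigl(e^{-\epsilon m/2}\nu_{\mathbf b}+\delta^{m/2}\bigr).
\]
For large $n$ we have $|J|\le t-1$, so $\mathbf X_J$ is uniform. Since $\sum_{\mathbf b}\nu_{\mathbf b}=1$ and $2^{\lambda m}\delta^{m/2}=2^{-m}$, it follows that
\begin{equation}\label{eq:final}
\SD\bigl((\mathbf X_J,\mathbf f_I(\mathbf X)),(\mathbf U_J,\mathbf f_I(\mathbf U))\bigr)=\frac12\sum_{\mathbf b}\E|G_{\mathbf b}-\nu_{\mathbf b}|\le\frac{\sqrt5}2\bigl(e^{-\epsilon m/2}+2^{-m}\bigr).
\end{equation}
Applying $f_j$ to the coordinates $j\in J$ shows that $\SD(\mathbf f(\mathbf X),\mathbf f(\mathbf U))$ obeys the same bound. The distribution of $\mathbf f(\mathbf U)$ does not depend on $s$, so for any two secrets,
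\[
\SD\bigl(\mathbf f(\share(s_1)),\mathbf f(\share(s_2))\bigr)\le\sqrt5\,\bigl(e^{-\epsilon m/2}+2^{-m}\bigr).
\]
As $m\ge2n/3$, the theorem follows.
\end{proof}

\begin{remark}
The argument needs $|J|<t$ for the shortened code to be nontrivial, and $n-|J|<2t$ for the punctured code to have rate above $1/2$. These conditions force $t>n/3$, which is why the method stops there.
\end{remark}

\appendices
\section{Proof of the List Recovery Bound}\label{app:list}

This appendix is included only to make the paper self-contained, and we claim no novelty for it. The interpolation is that of Brakensiek et al.~\cite{BCPZZ}, with parameters chosen as in Harsha, Kumar, and Saptharishi~\cite{HKS}. The treatment of the differential equation follows Kopparty~\cite{Kopparty}. The final count is the zero-pattern argument of R\'onyai, Babai, and Ganapathy~\cite{RBG}.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
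Put $k=\dim D$. We may assume that $k+\xi m\le m$. After rescaling the lists, we must count the set $\mathcal L$ of polynomials $P$ of degree less than $k$ with $P(\alpha_i)\in L_i$ for at least $k+\xi m$ indices. Replacing $(k,\xi)$ by $(k+\lfloor\xi m/2\rfloor,\xi/2)$ can only enlarge $\mathcal L$, so we may also assume that $\xi m\le k\le m$. Since $k\le p$, Taylor's formula
\begin{equation}\label{eq:taylor}
P(\alpha)=\sum_{h<k}\frac{(\alpha-X)^h}{h!}P^{(h)}(X)
\end{equation}
holds for $P\in\mathcal L$. For a polynomial $Q(X,Y_0,\dots,Y_d)$, write $Q[P]=Q(X,P,P',\dots,P^{(d)})$. Implied constants depend only on $\xi$ and $\ell$.

\emph{Step 1: a differential equation.} Choose $d$ so large that $2\ell(ed)^{2/(2+\xi)}<\xi^3d/8$, and let $H_d=\sum_{j\le d}1/j\le\ln(ed)$. Define
\[
\Lambda(w)=\Bigl\{\mathbf b\in\mathbb Z_{\ge0}^d:\sum_jjb_j\le w\Bigr\},\qquad |\mathbf b|=\sum_jb_j.
\]
As $w\to\infty$, the volume and centroid of the simplex show that $|\Lambda(w)|\sim w^d/(d!)^2$ and that the average of $|\mathbf b|$ over $\Lambda(w)$ is asymptotic to $wH_d/(d+1)$. Take $w=(1+\xi/2)\mu d/H_d$, where $\mu\ge d$ is a sufficiently large constant integer. Since $(1+\mu/w)^d<e^{\mu d/w}\le(ed)^{2/(2+\xi)}$, we get
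\[
\E_{\mathbf b\leftarrow\Lambda(w)}|\mathbf b|\le(1+\xi/2)\mu,\qquad |\Lambda(w+\mu)|\le(ed)^{2/(2+\xi)}|\Lambda(w)|.
\]

We seek $Q\ne0$ in the span of the monomials $X^aY_0^rY_1^{b_1}\cdots Y_d^{b_d}$ with $\mathbf b\in\Lambda(w)$ and $a+k(r+|\mathbf b|)<(1+\xi)\mu k$. For fixed $\mathbf b$, comparison with the area of a triangle gives at least $\frac k2\max\{(1+\xi)\mu-|\mathbf b|,0\}^2$ pairs $(a,r)$. By Jensen's inequality and $k\ge\xi m$, there are at least $\xi^3\mu^2m|\Lambda(w)|/8$ monomials.

For each $i$ and each $y\in L_i$, substitute
\[
X=\alpha_i+T,\qquad Y_0=y-\sum_{j=1}^d\frac{(-T)^j}{j!}Y_j+E
\]
into $Q$, and require that the coefficient of $T^aE^rY_1^{b_1}\cdots Y_d^{b_d}$ vanish whenever $a+dr<\mu$. Each new factor $Y_j$ comes with $T^j$, so such a monomial can occur only if $\mathbf b\in\Lambda(w+\mu)$. There are therefore at most $\ell m(2\mu^2/d)|\Lambda(w+\mu)|$ homogeneous linear conditions. By the choice of $d$, this is less than the number of monomials, so $Q$ exists.

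Let $P\in\mathcal L$ and $P(\alpha_i)=y\in L_i$. By~\eqref{eq:taylor}, the substitution above holds for $Y_j=P^{(j)}(X)$ with some $E$ divisible by $T^{d+1}$. Hence $Q[P]$ vanishes to order at least $\mu$ at $\alpha_i$. There are at least $(1+\xi)k$ such indices, while $\deg Q[P]<(1+\xi)\mu k$. Thus $Q[P]=0$ for every $P\in\mathcal L$.

\emph{Step 2: counting solutions.} From now on, degrees refer to the variables $Y_j$, with coefficients in $\F_p(X)$. Then $\deg Q<2\mu$, which is less than $p$ for large $m$. Starting from $Q$, repeatedly differentiate with respect to the highest-indexed $Y_j$ that occurs. In fewer than $2\mu$ steps we reach a nonzero element of $\F_p(X)$. So each $P\in\mathcal L$ satisfies $R[P]=0$ and $S[P]\ne0$ for some consecutive members $R$ and $S=\partial_{Y_j}R$ of this chain. It suffices to count the $P$ belonging to one such pair. Both $R$ and $S$ involve only $Y_0,\dots,Y_j$.

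Define the operators
\[
\partial=\partial_X+\sum_{i<j}Y_{i+1}\partial_{Y_i},\qquad \mathcal D=S\,\partial-(\partial R)\,\partial_{Y_j}.
\]
Differentiating $R[P]=0$ gives $S[P]P^{(j+1)}=-(\partial R)[P]$. Hence $(\mathcal DN)[P]=S[P]\,(N[P])'$ for every polynomial $N$ in $Y_0,\dots,Y_j$. Set $N_0=Y_0$ and $N_{h+1}=S\,\mathcal DN_h-2hN_h\,\mathcal DS$. By induction,
\[
P^{(h)}=N_h[P]/S[P]^{2h},\qquad \deg N_h\le1+4\mu h.
\]
For $i\in[m]$ and $y\in L_i$, let
\[
A_{i,y}=\sum_{h<k}\frac{(\alpha_i-X)^h}{h!}N_hS^{2(k-h)}-yS^{2k}.
\]
This polynomial has degree $O(m)$ and does not depend on $P$. By~\eqref{eq:taylor}, $A_{i,y}[P]=S[P]^{2k}(P(\alpha_i)-y)$.

For each $P$ being counted, let $B_P$ be the product of the $A_{i,y}$ with $y\in L_i$ and $y\ne P(\alpha_i)$. Then $B_P[P]\ne0$. If $\widetilde P$ is also being counted and $B_P[\widetilde P]\ne0$, then $\widetilde P(\alpha_i)=P(\alpha_i)$ whenever $\widetilde P(\alpha_i)\in L_i$. This holds at $k$ or more points, so $\widetilde P=P$. The polynomials $B_P$ are therefore linearly independent over $\F_p(X)$. They have degree $O(m^2)$ in at most $d+1$ variables, so there are $m^{O(1)}$ of them.
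\end{proof}

\end{document}
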